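# The Sample Complexity of Telling Causes from Latent Confounders in Non-linear ADMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear additive noise models promise to separate direct causation from latent confounding using observational data alone. Neural methods for learning acyclic directed mixed graphs (ADMGs) rest on this promise, but their guarantees concern infinite data. We determine how much data is needed. Fix the number of variables. Assume Lipschitz mechanisms, sub-Gaussian residuals, an independent Gaussian noise component of scale $\sigma$ at each node, and curvature at least $\kappa$ on each directed edge. With the other parameters fixed, recovering the ancestral relations takes $\exp(\Theta(\kappa^{-2}))$ samples. The lower bound holds for bow-free graphs with a known causal order. The upper bound allows bows and an unknown order, and needs no faithfulness assumption. The difficulty also extends beyond nearly linear mechanisms. For a cause-effect pair with standard Gaussian noises and any non-constant one-hidden-layer tanh mechanism, excluding all confounded models with noise scale at least $\sigma$ takes $\exp((4R^2+o(1))/\sigma^2)$ samples as $\sigma\to0$. Here $R$ is the distance from the real axis to the nearest complex pole of the mechanism.

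## 1 Introduction

Suppose that the regression of $x_2$ on $x_1$ is visibly curved, and that its residual passes every independence test we try. May we conclude that intervening on $x_1$ changes $x_2$? Ashman et al. (2023) argue that such conclusions are justified at the population level, even when latent confounders may be present. They study bow-free ADMGs with non-linear additive mechanisms, under a residual faithfulness condition. They then propose a neural variational method, N-ADMG, and argue that it is consistent.

A natural next step would be a finite-sample guarantee. Regression detects curvature of size $\kappa$ from about $\kappa^{-2}$ samples, so one might hope for a polynomial bound. We show that the correct order is the exponential of this quantity. Our contributions are:

1. **The minimax sample complexity of ancestral relations (Section 4).** We give, in closed form, a model $x_1\to x_2$ with treatment effect one and a model $x_1\leftrightarrow x_2$ with treatment effect zero. Their total variation distance is at most $12\exp(-1/(192\kappa^2))$. Conversely, $\exp(C/\kappa^2)$ samples recover all ancestral relations among any fixed number of variables. This assumes Lipschitz mechanisms, sub-Gaussian residuals and a Gaussian noise floor, but nothing about the latent structure.

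2. **A lower bound for individual analytic models (Section 5.1).** Take a Gaussian-noise model of the kind studied by Ashman et al., with tanh networks as mechanisms, and a node whose ancestors are unconfounded. All directed edges into that node can be traded for bidirected edges. If the new noise scales may be as small as $\sigma$, the distribution moves by only $\exp(-\Omega(\sigma^{-2}))$.

3. **The exact exponent for two variables (Section 5.2).** The constant in that lower bound is optimal. For $x_2=\tanh x_1+\epsilon_2$ with $x_1,\epsilon_2$ standard normal, excluding a confounder takes $\exp((\pi^2+o(1))/\sigma^2)$ samples as $\sigma\to0$.

## 2 Related Work

**Non-linear models with latent confounding.** Additive noise identifiability without confounders is due to Hoyer et al. (2009) and Peters et al. (2014), and we borrow the latter's strategy of removing sinks. Janzing et al. (2009) introduced the two-variable confounded model and gave a partial identifiability argument in a low-noise limit. They also observed a simulated confounded pair passing as a cause-effect pair. Maeda & Shimizu (2021), Ashman et al. (2023) and Pham et al. (2026) use independence of regression residuals. Li et al. (2024) use jointly Gaussian errors and sublinear mechanisms. To our knowledge, no matching sample complexity bounds were known for non-linear models with nonparametric latent effects.

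**Statistical limits of causal discovery.** Robins et al. (2003) showed that faithfulness does not give uniform consistency. Genin (2021) proved statistical undecidability for confounded linear non-Gaussian models. These results are qualitative. We work in a class where uniform consistency is possible and find its cost.

**Gaussian mixtures and deconvolution.** Our closed-form example is a truncated distribution with normal conditionals (Gelman & Meng, 1991). Detecting a Gaussian component from the decay of a characteristic function is familiar from semiparametric deconvolution (Matias, 2002). The closest technique to Section 5 is that of Lou et al. (2025). They correct a signed kernel to turn a Gaussian observation with bounded scalar mean $\theta$ into an approximately Gaussian one with mean $f(\theta)$. Our Lemma 4 follows the same plan with a different kernel, since we need several dimensions, unbounded means and a sharp Hellinger exponent.

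## 3 Background

### 3.1 Additive Noise Models on ADMGs

A *model* on $D$ observed variables is an acyclic system

$$x_i=f_i(\mathbf x_{\mathrm{pa}(i)})+e_i,\qquad e_i=g_i(\mathbf u_{\mathrm{pa}(i)})+\epsilon_i, \tag{1}$$

where all latents $u_k$ and noises $\epsilon_i$ are mutually independent. Its ADMG has an edge $j\to i$ for each observed parent $j$ of $i$, and an edge $i\leftrightarrow j$ when $i$ and $j$ share a latent parent. A *bow* is a pair joined by both kinds of edge.

We call a model *pairwise* if it is bow-free and each latent has exactly two children, with distinct latents having distinct pairs. This is the structure assumed by Ashman et al. (2023). A set $S$ is *ancestral* if it contains the observed parents of its members. A *sink* of $S$ is a member with no child in $S$.

We allow vector-valued latents and measurable $g_i$. This is only a convenience, since each latent is a measurable function of a scalar standard normal variable. Moreover, under Assumption 1 below, approximating the $g_i$ in probability approximates the observed law in total variation. Our closeness bounds therefore persist, up to an arbitrarily small error, when the $g_i$ are sufficiently wide neural networks of scalar Gaussian latents.

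### 3.2 Distinguishing Two Distributions

Write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. We have $\mathrm{TV}\le H$, and both $\mathrm{TV}$ and $H^2$ are subadditive over independent samples. A rule that tells $P$ from $Q$ with success probability $2/3$ under each therefore needs

$$n\ge\max\left\{\frac1{3\,\mathrm{TV}(P,Q)},\ \frac1{9H^2(P,Q)}\right\}. \tag{2}$$

Throughout, $\xi$ denotes an independent standard normal vector of the appropriate dimension.

## 4 Establishing the Sample Complexity of Ancestral Relations

**Assumption 1 (Noise floor).** Each $\epsilon_i$ is the sum of an $N(0,\sigma^2)$ variable and an independent variable. Hence $\mathbf e=\mathbf h+\sigma\xi$ for a random vector $\mathbf h$ independent of $\xi$.

**Assumption 2 (Bounded scale).** Each $f_i$ is $K$-Lipschitz with $f_i(0)=0$, and $\mathbb E\exp(e_i^2/K^2)\le2$.

**Assumption 3 (Curvature).** For each edge $j\to i$ there are $\mathbf x\in[-1,1]^D$ and $t\in(0,1]$ such that

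$$|f_i(\mathbf x+t\mathbf 1_j)-2f_i(\mathbf x)+f_i(\mathbf x-t\mathbf 1_j)|\ge\kappa,$$

where $\mathbf 1_j$ is the $j$th coordinate vector.

**Definition 1 (Sample complexity).** Given $D,\sigma,K$, let $n^*(\kappa)$ be the least number of i.i.d. samples from which some procedure outputs the ancestor relation, with probability at least $2/3$, in every model satisfying Assumptions 1–3.

### 4.1 A Confounder That Imitates a Cause

Let $0<\kappa\le1/4$ and $m=1/(2\kappa)$. Consider the density

$$\pi(x,v)\propto\exp\left(-\frac{x^2}2-\frac{v^2}2+v\,\frac{x+\kappa x^2}2\right)\mathbf 1\{|v|\le m\}. \tag{3}$$

Given $v$, the variable $x$ is exactly Gaussian, so $v$ can serve as a confounder. Given a moderate $x$, the variable $v$ is almost exactly a curved function of $x$ plus independent noise.

Let $f(x)=(x+\kappa x^2)/2$ for $|x|\le m/2$, continued along its tangent lines. Write $\pi_x,\pi_v$ for the marginals of $\pi$. The *causal model* $P_\to$ is

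$$x_1\sim\pi_x,\qquad x_2=f(x_1)+N(0,5/4).$$

The *confounded model* $P_\leftrightarrow$ has latent $(v,u)\sim\pi_v\otimes N(0,1)$, noises $\epsilon_1,\epsilon_2\sim N(0,1/4)$, and equations

$$x_1=\frac{v}{2(1-\kappa v)}+u\sqrt{\frac1{1-\kappa v}-\frac14}+\epsilon_1,\qquad x_2=v+\epsilon_2.$$

**Lemma 1 (Imitation).** For $\sigma\le1/2$ and $K\ge10$, both models are pairwise and satisfy Assumptions 1–3. Moreover,

$$\mathrm{TV}(P_\to,P_\leftrightarrow)\le12\exp\left(-\frac1{192\kappa^2}\right).$$

The imitated edge is strong: the slope of $f$ lies in $[1/4,3/4]$ everywhere. Moving $x_1$ from $-1$ to $1$ has average treatment effect one in the first model and zero in the second.

### 4.2 A Test That Detects Every Imitation

Let $\varphi_S(\omega)=\mathbb E\exp(\mathrm i\,\omega\cdot\mathbf x_S)$, and define

$$\Gamma_{S,j}(\Lambda)=\sup\{|\varphi_S(\omega)|:|\omega_j|\ge\Lambda\}.$$

**Lemma 2 (Sinks).** Under Assumption 1, if $j$ is a sink of an ancestral set $S$, then $\Gamma_{S,j}(\Lambda)\le e^{-\sigma^2\Lambda^2/2}$.

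**Lemma 3 (Non-sinks).** There is $C_*=C_*(D,\sigma,K)$ with the following property. Under Assumptions 1–3 with $\kappa\le1$, if $j$ has a child in an ancestral set $S$, then $\Gamma_{S,j}(\Lambda)>e^{-\sigma^2\Lambda^2/4}$ for all $\Lambda\ge C_*/\kappa$.

Lemma 3 is the main step. It says that no admissible confounder can conceal a curved edge beyond frequencies of order $1/\kappa$. Together, the lemmas give our main result.

**Proposition 1 (Minimax sample complexity).** Fix $D\ge2$, $0<\sigma\le1/2$ and $K\ge10$. There is $C=C(D,\sigma,K)$ such that, for all $0<\kappa\le1/4$,

$$\frac1{36}\exp\left(\frac1{192\kappa^2}\right)\le n^*(\kappa)\le\exp\left(\frac C{\kappa^2}\right).$$

The lower bound holds even for pairwise models with a known causal order. It also holds for estimating the average treatment effect of Section 4.1 with error below $1/2$.

The proofs are in Appendices A and B. The lower bound applies to every procedure, including residual independence tests and maximization of the N-ADMG objective.

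### 4.3 Why the Target Is the Ancestor Relation

The lower bound applies a fortiori to learning the whole ADMG. The upper bound cannot be extended in this way without a further condition, such as residual faithfulness.

To see this, take standard normal latents $a,b,c,d$ and standard normal noises, and set

$$\begin{aligned}
x_1&=a+c+\epsilon_1,& x_3&=\tanh x_1+b+\epsilon_3,\\
x_2&=b+d+\epsilon_2,& x_4&=\tanh x_2+a+\epsilon_4,
\end{aligned}$$

$$x_5=\tanh x_3+\tanh x_4+c+d+\epsilon_5.$$

Gaussian regression gives $e_5=(2e_1+2e_2-e_3-e_4)/5+\epsilon'$, where $\epsilon'\sim N(0,11/5)$ is independent of $x_1,\dots,x_4$. Therefore

$$x_5=\sum_{j=3,4}\left(\tanh x_j-\frac{x_j}5\right)+\sum_{j=1,2}\frac{2x_j+\tanh x_j}5+\epsilon'.$$

Absorbing $c,d$ into $\epsilon_1,\epsilon_2$ gives a second model with the same law, in which $1\leftrightarrow5$ and $2\leftrightarrow5$ have become directed edges. Both models are pairwise and satisfy Assumptions 1–3 with $\sigma=1/2$, $K=10$ and $\kappa=1/10$. Writing each latent as the cube of another variable makes the latent mechanisms non-linear too.

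## 5 Lower Bounds for Fixed Analytic Mechanisms

We now fix the true model and ask how the difficulty depends on the noise floor of its competitors. Let $\mathbb T_r=\{z\in\mathbb C^d:|\operatorname{Im}z|<r\}$, with Euclidean norms throughout.

### 5.1 Trading Directed Edges for Bidirected Edges

A latent variable can carry a noisy copy of a cause. The next lemma shows that such a copy suffices to simulate the effect.

**Lemma 4 (Simulation).** For $d\ge1$ and $\eta\in(0,1]$ there is $c=c(d,\eta)>0$ with the following property. Let $G$ be holomorphic on $\mathbb T_R$ and real on $\mathbb R^d$, with $|\nabla G|\le c$ on $\mathbb T_R$ and $R\ge1/c$. Then there is a Markov kernel $Q(y\mid v)$, supported on $|y-G(v)|\le5R$, such that for all $x\in\mathbb R^d$,

$$H^2\big(\mathbb E\,Q(\cdot\mid x+\xi),\ N(G(x),1)\big)\le e^{-(4-\eta)R^2}.$$

**Proposition 2 (Removing all observed causes of a node).** Consider a pairwise model with law $P$, and assume that:

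- its noises are centered Gaussian with standard deviations at least $\tau$;
- node $i$ has a set $A$ of $d\ge1$ proper ancestors, none of which has a latent parent;
- the function $F$ defined by $f_i(\mathbf x_{\mathrm{pa}(i)})=F(\epsilon_A)$ extends holomorphically to $\mathbb T_r$, with $|\nabla F|\le L$ there.

For $0<\sigma<\tau$, define $s$ by $s^{-2}=\sigma^{-2}-\tau^{-2}$. Suppose that $s\le cr$ and $Ls\le c\sqrt{\tau^2-\sigma^2}$, where $c=c(d,\eta)$.

Delete all directed edges into $i$, and add $j\leftrightarrow i$ for each $j\in A$. On the resulting graph there is a pairwise model, with Gaussian noises of standard deviation at least $\sigma$, whose law $P'$ satisfies

$$H^2(P,P')\le\exp\big(-(4-\eta)r^2/s^2\big).$$

For a fixed model, the conditions on $s$ hold for all small $\sigma$. The analyticity condition holds for some $r,L$ whenever the mechanisms are tanh networks, of any depth. Indeed, on $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh'z|\le2$, hence $|\operatorname{Im}\tanh z|\le2|\operatorname{Im}z|$, and these bounds compose.

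**Corollary 1.** For $D,\sigma,K$ as in Proposition 1 and all small $\kappa$, a lower bound $\exp(c'/\kappa^2)$, with $c'>0$ absolute, holds even among pairwise models whose noises are all exactly Gaussian.

### 5.2 The Constant Four Is Optimal

Let $P_f$ be the law of $x_1=\epsilon_1$, $x_2=f(x_1)+\epsilon_2$ with standard normal noises. Let $N_\sigma(f)$ be the least sample size for testing $P_f$ against all models $x_1\leftrightarrow x_2$ with Gaussian noises of standard deviation at least $\sigma$, with both error probabilities at most $1/3$.

**Proposition 3 (Exact exponent).** Let $0<R<\infty$. Suppose that $f$ extends holomorphically to the strip $\mathbb T_R$ but to no wider strip, and that $f'$ is bounded on each narrower strip. Then

$$\liminf_{\sigma\to0}\ \sigma^2\log N_\sigma(f)=4R^2.$$

Every non-constant network $f(x)=a_0+\sum_k a_k\tanh(w_kx+b_k)$ satisfies these hypotheses, with $R$ the distance from the real axis to its nearest pole. For such $f$, the limit exists.

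For $f=\tanh$ we have $R=\pi/2$, giving the exponent $\pi^2$. In contrast, for $f(x)=\max(x,0)$ the same test needs only polynomially many samples in $1/\sigma$. The proofs for this section are in Appendices C and D.

## 6 Conclusion and Future Work

With a Gaussian noise floor, Lipschitz mechanisms and sub-Gaussian residuals, curvature $\kappa$ reveals all ancestral relations at a cost of $\exp(\Theta(\kappa^{-2}))$ samples. Bow-freeness, pairwise latents and a known causal order do not change this order of growth. A polynomial guarantee for neural ADMG learning must therefore use further restrictions, for example on the latent effects.

We have not determined the constant in the exponent of Proposition 1 or its dependence on $D$. The analogue of Proposition 3 for larger graphs also remains open.

# APPENDIX

## A Proof of Lemmas 1–3

### A.1 Proof of Lemma 1

Under (3), $x$ given $v$ is normal with mean $v/(2(1-\kappa v))$ and variance $1/(1-\kappa v)\in[2/3,2]$. So the confounded model is well defined, and in it $(x_1,v)\sim\pi$. In particular, $\pi_x$ has an $N(0,1/4)$ component, and both models satisfy Assumption 1. Both are pairwise. Assumption 3 holds because $f(1)-2f(0)+f(-1)=\kappa$ and the confounded model has no directed edge.

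The exponent in (3) is at most

$$-x^2/4+|xv|/2-v^2/2\le-x^2/12-v^2/8.$$

The normalizing constant is at least $\sqrt{4\pi/3}\int_{-1}^1e^{-v^2/2}dv>3$. Hence the density (3) is at most 11 times that of $N(0,6)\otimes N(0,4)$. Every residual in either model therefore has $\mathbb E\,e^{e_i^2/24}\le11\sqrt2<16$. Jensen's inequality gives $\mathbb E\,e^{e_i^2/96}\le2$, and Assumption 2 follows.

The two models have the same law of $x_1$, and $\Pr(|x_1|>m/2)\le11e^{-m^2/48}$. For $|x|\le m/2$ we have $|f(x)|\le m/2$, and $v$ given $x_1=x$ is $N(f(x),1)$ conditioned on $[-m,m]$. This conditioning changes the law by at most $e^{-m^2/8}$ in total variation, and adding $\epsilon_2$ cannot increase the distance. Thus $\mathrm{TV}(P_\to,P_\leftrightarrow)\le12e^{-m^2/48}$. ∎

### A.2 Proof of Lemma 2

Since $j$ is a sink, $\mathbf x_S=\mathbf w+\sigma\xi_j\mathbf 1_j$ with $\mathbf w$ independent of $\xi_j$. Hence $|\varphi_S(\omega)|\le e^{-\sigma^2\omega_j^2/2}$. ∎

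### A.3 Two Lemmas on Entire Functions

We will approximate a mechanism by a ratio of entire functions. The following lemmas control the zeros of the denominator. The first is standard.

**Lemma 5.** Let $g$ be entire, with $g(0)\ne0$ and $|g|\le e^N|g(0)|$ on $|z|\le4T$. Let $z_m$ be its zeros in $|z|\le2T$, with multiplicity. Then, for an absolute constant $C$:

1. there are at most $2N$ such zeros;
2. $g=g_0\prod_m(1-z/z_m)$, where $|g_0|\ge e^{-CN}|g(0)|$ on $|z|\le T$;
3. the area averages of $|g'/g|$ and $\big|\log|g/g(0)|\big|$ over $|z|\le T$ are at most $CN/T$ and $2N$, respectively.

*Proof.* Jensen's formula gives the first claim. On $|z|=4T$ each factor $1-z/z_m$ has modulus at least one, so $|g_0|\le e^N|g(0)|$ on that disc. Apply the Borel–Carathéodory inequality to $\log(g_0/g(0))$ on $|z|\le2T$. This gives the second claim, and also $|g_0'/g_0|\le CN/T$ on $|z|\le T$. Each $1/|z-z_m|$ has average at most $2/T$, which bounds the average of $|g'/g|$. Finally, $\log|g/g(0)|$ is at most $N$ and has non-negative average by subharmonicity. ∎

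The second lemma is a Cauchy estimate that tolerates poles.

**Lemma 6.** Let $a$ be entire, with $|a(z)|\le C_0e^{C_0|z|^2}$ everywhere and $|a|\ge1/C_0$ on $[-2,2]$. There are $C_1,C_2$, depending only on $C_0$, with the following property. If $b$ is entire, $T\ge1$, and $F=b/a$ satisfies

$$|F|\le M\quad\text{on}\quad\{|z|\le4T:\ |a(z)|\ge e^{-C_1T^2}\},$$

then $|F''|\le C_2M/T^2$ on $[-2,2]$.

*Proof.* Translate the point of interest to $0$. This changes the growth bound only by constants, and the hypothesis on $F$ still applies within $|z|\le T$.

The function $a$ has no zeros in a disc of constant radius about $0$. By Lemma 5, it therefore has at most $C\rho^2$ zeros in $|z|\le\rho$, for every $\rho>0$. Let $z_m$ be its zeros in $|z|\le2T$, and define

$$V(z)=\frac1{T^2}\sum_m\log\frac{4T}{|z_m|}\,\log\frac{3T}{|z-z_m|},\qquad |z|\le T.$$

All terms are non-negative, and $V$ is harmonic away from the zeros. Summing over dyadic annuli gives $V(0)\le C\sum_{k\ge0}4^{-k}(k+2)^2\le C$.

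For $C_1$ large, the set $\{|z|<T:|a(z)|>e^{-C_1T^2}\}$ contains $0$. Let $U$ be the component containing $0$. We claim that

$$V(z)\ge2\log(T/|z|)\qquad\text{on }\partial U. \tag{4}$$

This is clear if $|z|=T$. Otherwise $|a(z)|=e^{-C_1T^2}$, and Lemma 5 gives

$$\sum_m\log\frac{|z_m|}{|z-z_m|}\ge(C_1-C)T^2.$$

Each zero with $|z_m|\ge2|z|$ contributes at most $\log2$, and there are at most $CT^2$ of them. For $C_1$ large enough, it follows that

$$\sum_{|z_m|<2|z|}\log\frac{3T}{|z-z_m|}\ge2T^2.$$

Each zero in this sum has $\log(4T/|z_m|)\ge\log(T/|z|)$. This proves (4).

Now $\log|(F(z)-F(0))/z|-V(z)$ is subharmonic on $U$. By (4), it is at most $\log(2M/T)$ on $\partial U$. The maximum principle gives $|F'(0)|\le2e^{V(0)}M/T$.

Consequently $|F(z)-F(0)-F'(0)z|\le CM$ on $\partial U$. The same argument applied to $(F(z)-F(0)-F'(0)z)/z^2$ gives $|F''(0)|\le C_2M/T^2$. ∎

### A.4 Proof of Lemma 3

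Here $c,C>0$ depend only on $D,\sigma,K$ and may change between occurrences. Suppose that

$$\Gamma_{S,j}(\Lambda)\le\delta:=e^{-\sigma^2\Lambda^2/4}.$$

It suffices to show that $\kappa\le C/\Lambda$ whenever $\Lambda$ exceeds a constant.

**Step 1: density bounds.** Jensen's inequality gives $\mathbb E\,e^{h_i^2/K^2}\le2$, so $\mathbb E\,e^{|\mathbf h|^2/(DK^2)}\le2$. Write $\gamma_\sigma$ for the $N(0,\sigma^2I)$ density. The density of $\mathbf e_S$ is $q(\mathbf e)=\mathbb E\,\gamma_\sigma(\mathbf e-\mathbf h_S)$, and hence $q+|\nabla q|\le Ce^{-c|\mathbf e|^2}$.

The map $\mathbf x_S\mapsto\mathbf e_S$ is triangular, volume preserving and bi-Lipschitz, and it fixes $0$. So for any ancestral $S$, the density $p$ of $\mathbf x_S$ is Lipschitz and

$$p+|\nabla p|\le Ce^{-c|\mathbf x_S|^2}\quad\text{almost everywhere}. \tag{5}$$

Order $S$ topologically, let $k$ be the first child of $j$, and discard the nodes after $k$. The set stays ancestral, and $\Gamma_{S,j}$ cannot increase. Write $x=x_j$, $y=x_k$, and $w$ for the remaining coordinates. The residuals $e(w)$ of those coordinates depend on $w$ alone, so

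$$p(w,x,y)=q\big(e(w),\ x-f_j(w),\ y-f_k(w,x)\big).$$

**Step 2: removing high frequencies.** Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\tilde p$ have Fourier transform $\chi(\omega_j/\Lambda)\varphi_S(\omega)$. Then $\tilde p$ is the convolution of $p$ in $x$ with an entire kernel. This kernel has $L^1(\mathbb R)$ norm at most $C$ and modulus at most $C\Lambda e^{2\Lambda|\operatorname{Im}z|}$.

Split the frequencies at $|\omega|=\rho\ge1$. Plancherel's identity and (5) give

$$\|p-\tilde p\|_2^2\le C(\rho^D\delta^2+\rho^{-2}).$$

With $\rho=\delta^{-1/D}$, this is at most $Ce^{-c\Lambda^2}$. Since $p-\tilde p$ is $C$-Lipschitz, $\|p-\tilde p\|_\infty^{|S|+2}\le C\|p-\tilde p\|_2^2$. Also $p+|\tilde p|\le Ce^{-cy^2}$. Taking the geometric mean of the two pointwise bounds gives

$$|p-\tilde p|(w,x,y)\le Ce^{-c\Lambda^2-cy^2}. \tag{6}$$

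**Step 3: a meromorphic approximation of the mechanism.** Fix $w$ in the unit cube that witnesses Assumption 3 for $j\to k$, and put $f(x)=f_k(w,x)$. Define

$$A(z,t)=\int q\big(e(w),z-f_j(w),y\big)e^{\mathrm ity}dy,\qquad B(z,t)=\int\tilde p(w,z,y)e^{\mathrm ity}dy.$$

By the mixture formula for $q$ and the convolution formula for $\tilde p$, both are entire on $\mathbb C^2$, with

$$|A|\le Ce^{C|z|^2+C|t|^2},\qquad |B|\le C\Lambda e^{2\Lambda|z|+C|t|^2}.$$

For real $x$ and complex $t$, (6) gives

$$B(x,t)=e^{\mathrm itf(x)}A(x,t)+\Delta(x,t),\qquad|\Delta|+|\partial_t\Delta|\le Ce^{-c\Lambda^2+C|t|^2}. \tag{7}$$

Set

$$a(z)=A(z,0),\qquad b(z)=-\mathrm i\,\partial_t(B-A)(z,0),\qquad F=b/a.$$

Since $\Pr(|\mathbf h|\le C)\ge1/2$, we have $a\ge c$ on $[-2,2]$. Thus $a$ satisfies the hypotheses of Lemma 6. By (7), $b=fa-\mathrm i\,\partial_t\Delta(\cdot,0)$ on the real line, so

$$|F-f|\le Ce^{-c\Lambda^2}\quad\text{on }[-2,2]. \tag{8}$$

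**Step 4: an approximate identity off the real line.** Put $T=\alpha\Lambda$ for a small constant $\alpha\in(0,1)$. The constants $c,C$ below do not depend on $\alpha$, and $\Lambda$ is taken large in terms of $\alpha$. For $|z|,|t|\le8T$, the functions $A$, $B$ and their $t$-derivatives are bounded by $e^{C\alpha\Lambda^2}$.

Consider the entire function

$$Z=-\mathrm i\,a\,(A\,\partial_tB-B\,\partial_tA)-bAB.$$

For real $z=x$, (7) yields

$$-\mathrm i(A\,\partial_tB-B\,\partial_tA)=fAB-fA\Delta-\mathrm i(A\,\partial_t\Delta-\Delta\,\partial_tA).$$

The terms $afAB$ cancel in $Z$, and $|f(x)|\le C(1+|x|)$. Hence $Z(x,t)$ and $B(x,0)-a(x)$ are bounded by $e^{-c\Lambda^2+C\alpha\Lambda^2}$ for real $|x|\le8T$ and complex $|t|\le8T$.

We use the two-constants theorem in the following form. If a holomorphic function is bounded by $M$ on a closed disc and by $\varepsilon M$ on a diameter, with $\varepsilon\le1$, then it is bounded by $\varepsilon^{c_0}M$ on the concentric disc of half the radius. Here $c_0>0$ is absolute. Applying this in $z$ and taking $\alpha$ small, we obtain

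$$|Z(z,t)|+|B(z,0)-a(z)|\le e^{-c\Lambda^2}\qquad(|z|\le4T,\ |t|\le8T). \tag{9}$$

**Step 5: bounding the curvature.** Let $|z|\le4T$ and $|a(z)|\ge e^{-C_1T^2}$, with $C_1$ from Lemma 6. For small $\alpha$, (9) gives $|B(z,0)|\ge|a(z)|/2$. Lemma 5 therefore applies to both $A(z,\cdot)$ and $B(z,\cdot)$ with $N=C\alpha\Lambda^2$. By Markov's inequality, there is a single $t$ with $|t|\le T$ at which

$$\left|\frac{\partial_tA}A\right|+\left|\frac{\partial_tB}B\right|\le C\Lambda,\qquad|AB|\ge e^{-C\alpha\Lambda^2}.$$

The definition of $Z$ gives

$$F(z)=-\mathrm i\left(\frac{\partial_tB}B-\frac{\partial_tA}A\right)-\frac Z{aAB}.$$

By (9), we can fix $\alpha$ so small that the last term has modulus at most one. Thus $|F(z)|\le C\Lambda$.

Lemma 6 now gives $|F''|\le C/(\alpha^2\Lambda)$ on $[-2,2]$. With (8) and Assumption 3, this implies

$$\kappa\le\frac C{\alpha^2\Lambda}+Ce^{-c\Lambda^2}.$$

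Since $\alpha$ depends only on $D,\sigma,K$, this is the required bound. ∎

## B Proof of Proposition 1

**Lower bound.** Add $D-2$ isolated standard normal variables to the two models of Lemma 1. They share a causal order but have different ancestor relations, and their treatment effects differ by one. Apply (2).

**Upper bound.** Put $\Lambda=C_*/\kappa$ and $\delta=e^{-\sigma^2\Lambda^2/4}$, enlarging $C_*$ so that $\delta\le1/4$. For ancestral $S$, (5) shows that $\varphi_S$ is $C$-Lipschitz and that $|\varphi_S(\omega)|\le C/|\omega|$.

For every set $S$ and $j\in S$, fix a $\delta/(4C)$-net inside

$$\{\omega\in\mathbb R^S:|\omega|\le C/\delta,\ |\omega_j|\ge\Lambda\}.$$

The nets can be chosen with $O(\delta^{-2D})$ points in total. If $S$ is ancestral, Lemmas 2 and 3 show that the maximum of $|\varphi_S|$ on the net is at most $\delta^2$ when $j$ is a sink, and at least $3\delta/4$ otherwise.

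By Hoeffding's inequality and a union bound, $O(\delta^{-2}\log(1/\delta))$ samples estimate all these values within $\delta/8$, with probability at least $2/3$. This sample size is $\exp(O(\kappa^{-2}))$. Declare $j$ removable from $S$ if all estimates on its net have modulus below $\delta/2$.

Start from $\{1,\dots,D\}$ and generate every set reachable by removals. When the estimates are accurate, exactly the sinks are removable from an ancestral set, so every generated set is ancestral. Conversely, if $S'\subsetneq S$ are ancestral, the topologically last node of $S\setminus S'$ is a sink of $S$. So every ancestral set is generated.

Finally, $j\ne i$ is an ancestor of $i$ exactly when every ancestral set containing $i$ also contains $j$. ∎

## C Proof of Lemma 4

Put $\theta=\eta/100$. In this section, constants $C$ depend on $d$ and $\theta$, and $o(1)$ denotes a quantity tending to zero uniformly as $c\to0$. We take $c$ sufficiently small throughout. Dot products of complex vectors are bilinear.

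Replace $R$ by $(1-\theta)R$. By Cauchy's estimate, second directional derivatives of $G$ are then bounded by $c/(\theta R)$ on the closed tube $|\operatorname{Im}z|\le R$.

**Step 1: a local expansion.** Let $a_y(z)=(2\pi)^{-1/2}e^{-(y-G(z))^2/2}$. For real $x,y$ with $|y-G(x)|\le6R$ and for $|\operatorname{Im}\zeta|\le R$, Taylor's theorem gives

$$a_y(x+\zeta)=a_y(x)e^{\beta\cdot\zeta+w(\zeta)},\qquad\beta=(y-G(x))\nabla G(x).$$

Here $|\beta|\le\mu R$ and $|w(\zeta)|\le\mu|\zeta|^2$, with $\mu=4c/\theta=o(1)$.

For $\alpha\in[\theta/2,\theta]$, define the entire function

$$W_\alpha(p)=\int_{\mathbb R^d}e^{-\alpha\,\zeta\cdot\zeta/2-\mathrm ip\cdot\zeta+w(\zeta)}d\zeta.$$

Shifting the contour by $-\mathrm iq$, for real $q$ with $|q|\le R$, gives

$$|W_\alpha(p)|\le C\exp\big((\theta/2+\mu)|q|^2-q\cdot\operatorname{Re}p+C|\operatorname{Im}p|^2\big).$$

Taking $q$ of length $R$ along $\operatorname{Re}p$, we obtain

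$$|W_\alpha(p)|\le\exp\big(-R|\operatorname{Re}p|+(\theta/2+o(1))R^2\big)\quad\text{if }|\operatorname{Im}p|\le2\mu R. \tag{10}$$

**Step 2: a signed kernel.** Put $t=1/(1+\theta)$ and $\Omega=(2-2\theta)R$. Define

$$k(y\mid v)=\frac{t^{d/2}}{(2\pi)^d}\int_{|\omega|\le\Omega}e^{t|\omega|^2/2}\int_{\mathbb R^d}a_y(v+z)e^{-\theta|z|^2/2-\mathrm i\omega\cdot z}\,dz\,d\omega.$$

This is real, by the symmetry $\omega\mapsto-\omega$. The convolution of $e^{-\theta|z|^2/2-\mathrm i\omega\cdot z}$ with the standard normal density equals

$$t^{d/2}e^{-\theta t|z|^2/2-\mathrm it\omega\cdot z-t|\omega|^2/2}.$$

Hence, for $|y-G(x)|\le6R$,

$$\mathbb E\,k(y\mid x+\xi)=\frac{a_y(x)}{(2\pi)^d}\int_{|\omega|\le t\Omega}W_{\theta t}(\omega+\mathrm i\beta)\,d\omega.$$

By Fourier inversion, the same expression integrated over all of $\mathbb R^d$ equals $a_y(x)$. Since $t\Omega\ge(2-4\theta)R$, (10) yields

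$$|\mathbb E\,k(y\mid x+\xi)-a_y(x)|\le a_y(x)e^{-(2-5\theta)R^2}. \tag{11}$$

**Step 3: positivity.** Suppose that $|y-G(v)|\le5R$. On the ball $|x-v|\le R$ we have $|y-G(x)|\le6R$, so the map $x\mapsto v-(y-G(x))\nabla G(x)$ sends this ball into itself. Brouwer's theorem gives $x$ in the ball with $v=x+\beta$.

Expand at this $x$ and substitute $\zeta=\beta+z$ in the definition of $k$. This gives

$$k(y\mid v)=\frac{t^{d/2}}{(2\pi)^d}a_y(x)e^{|\beta|^2/2}J(1),$$

where

$$J(\gamma)=\int_{|\omega|\le\Omega}\Phi(\omega+\mathrm i\gamma\beta/t)\,d\omega,\qquad\Phi(p)=e^{t\,p\cdot p/2}W_\theta(p).$$

For $\rho\in[\theta,2-2\theta]$, checking the endpoints and using convexity shows that $\rho^2/2-\rho+\theta/2\le-\theta/3$. So (10) implies

$$|\Phi(p)|\le e^{-\theta R^2/4}\quad\text{if }\theta R\le|\operatorname{Re}p|\le\Omega,\ |\operatorname{Im}p|\le2\mu R. \tag{12}$$

By the divergence theorem, with $\mathbf n$ the outer unit normal,

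$$J'(\gamma)=\frac{\mathrm i}t\int_{|\omega|=\Omega}(\beta\cdot\mathbf n)\,\Phi(\omega+\mathrm i\gamma\beta/t)\,dS.$$

Thus (12) gives $J(1)=J(0)+o(1)$. It also shows that the shell $\theta R\le|\omega|\le\Omega$ contributes $o(1)$ to $J(0)$.

For $|\omega|\le\theta R$, shift the contour in $W_\theta$ by $-\mathrm i\omega/\theta$. The rest of $J(0)$ becomes

$$\int_{|\omega|\le\theta R}\int_{\mathbb R^d}\exp\left(-\frac{t|\omega|^2}{2\theta}-\frac{\theta|\zeta|^2}2+w(\zeta-\mathrm i\omega/\theta)\right)d\zeta\,d\omega.$$

Here $|e^w-1|\le e^{\mu(|\zeta|^2+|\omega|^2/\theta^2)}-1$. By dominated convergence, the integral is $(2\pi)^dt^{-d/2}+o(1)$. Therefore $k(y\mid v)>0$.

**Step 4: normalization.** The definition of $k$ gives $|k(y\mid v)|\le CR^de^{2R^2}\,\mathbb E\,a_y(v+\xi/\sqrt\theta)$. With $\xi_0$ an independent standard normal variable,

$$\int_{|y-G(v)|>5R}|k(y\mid v)|\,dy\le CR^de^{2R^2}\Pr\big(c|\xi|/\sqrt\theta+|\xi_0|>5R\big)\le e^{-5R^2}.$$

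A Gaussian integral also gives

$$\int k(y\mid v)\,dy=\Pr\big(\sqrt{\theta/t}\,|\xi|\le\Omega\big)\in[1-e^{-5R^2},1].$$

Let $Q(\cdot\mid v)$ be the normalized restriction of $k(\cdot\mid v)$ to $|y-G(v)|\le5R$. By Step 3 it is a Markov kernel, and $\|Q(\cdot\mid v)-k(\cdot\mid v)\|_1\le3e^{-5R^2}$.

Fix $x$, and write $\bar Q(y)=\mathbb E\,Q(y\mid x+\xi)$ and $\bar k(y)=\mathbb E\,k(y\mid x+\xi)$. On $I=\{y:|y-G(x)|\le6R\}$, (11) shows that $\bar k>0$ and that

$$\begin{aligned}
\int_I\Big(\sqrt{\bar Q}-\sqrt{a_y(x)}\Big)^2dy&\le2\|\bar Q-\bar k\|_1+2\int_I\frac{(\bar k-a_y(x))^2}{a_y(x)}dy\\
&\le6e^{-5R^2}+2e^{-(4-10\theta)R^2}.
\end{aligned}$$

Outside $I$, the density $\bar Q$ has mass at most $\Pr(c|\xi|>R)\le e^{-5R^2}$, and $N(G(x),1)$ has mass at most $e^{-18R^2}$. The squared Hellinger distance is therefore at most $e^{-(4-11\theta)R^2}$. Restoring the original radius finishes the proof, because $(4-11\theta)(1-\theta)^2\ge4-\eta$. ∎

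## D Proof of Propositions 2 and 3

### D.1 Proof of Proposition 2

Let $\tau_j$ be the standard deviation of $\epsilon_j$. For $j\in A$, put $v_j=\epsilon_j+s\xi_j$. Gaussian regression gives $\epsilon_j=c_jv_j+\epsilon_j'$, where $\epsilon_j'$ is independent of $v_j$ and has variance $(s^{-2}+\tau_j^{-2})^{-1}\ge\sigma^2$.

Put $\nu=\sqrt{\tau_i^2-\sigma^2}$, and apply Lemma 4 to $G(z)=F(sz)/\nu$ with $R=r/s$. Using an independent uniform seed, draw $Y\sim Q(\cdot\mid\mathbf v/s)$. Define the new model by

$$x_j=f_j(\mathbf x_{\mathrm{pa}(j)})+c_jv_j+\epsilon_j'\quad(j\in A),\qquad x_i=\nu Y+g_i(\mathbf u_{\mathrm{pa}(i)})+\epsilon_i',$$

with a fresh noise $\epsilon_i'\sim N(0,\sigma^2)$. Leave all other equations unchanged.

The latent for the pair $\{j,i\}$ is $v_j$, and the seed is attached to one of these latents. All latents and noises are mutually independent. None of the new pairs is joined by a directed edge or had a latent before. So the new model is pairwise.

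Given $\epsilon_A$, we have $\mathbf v/s=\epsilon_A/s+\xi$. By Lemma 4, the conditional law of $\nu Y+\epsilon_i'$ is within squared Hellinger distance $e^{-(4-\eta)r^2/s^2}$ of $N(F(\epsilon_A),\tau_i^2)$. The same bound therefore holds between the joint laws of

$$(\epsilon_A,\ \nu Y+\epsilon_i')\qquad\text{and}\qquad(\epsilon_A,\ F(\epsilon_A)+\epsilon_i).$$

In both models, $\mathbf x$ is the same function of this vector and of the remaining independent variables. The data processing inequality completes the proof. ∎

### D.2 Proof of Corollary 1

It suffices to treat $D=2$. Let $b\le1/2$ be a small positive constant, put $r=b/(2\kappa)$, and take

$$f(x)=b\big(x+r-r\cos(x/r)\big).$$

For small $\kappa$, the second difference of $f$ at $0$ with step one is $2br(1-\cos(1/r))\ge\kappa$. So $P_f$ satisfies Assumptions 1–3. Also $|f'|\le3b$ on $\mathbb T_r$.

Proposition 2 applies with $\tau=1$, noise floor $1/2$ and $\eta=1$. It gives a confounded model $P'$ with $H^2(P_f,P')\le e^{-3R^2}$, where $R=\sqrt3\,r$.

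It remains to check Assumption 2 for $e_2=x_2$ under $P'$. The support of $Q$ gives $|x_2|\le5R+|v_1|+|\epsilon_2'|$, so $\mathbb E_{P'}e^{x_2^2/50}\le Ce^{R^2}$. A maximal coupling and the Cauchy–Schwarz inequality then give

$$\mathbb E_{P'}e^{x_2^2/100}\le\mathbb E_{P_f}e^{x_2^2/100}+\big(Ce^{R^2}e^{-3R^2/2}\big)^{1/2}\le\frac{25}{24}+Ce^{-R^2/4}.$$

This is below 2 for small $\kappa$. Now apply (2). ∎

### D.3 Proof of Proposition 3

**Lower bound.** For any $r<R$ and $\eta\in(0,1]$, Proposition 2 and (2) give

$$N_\sigma(f)\ge\tfrac19\exp\big((4-\eta)r^2(\sigma^{-2}-1)\big)$$

for all small $\sigma$. So the lower limit is at least $4R^2$.

**Upper bound.** With $\gamma_1$ the standard normal density, let

$$m(\omega)=\mathbb E_{P_f}[x_2e^{\mathrm i\omega x_1}]=\int f(x)\gamma_1(x)e^{\mathrm i\omega x}dx.$$

Fix $\varepsilon>0$. The set $O=\{\omega>0:|m(\omega)|\ge e^{-(R+\varepsilon)\omega}\}$ is unbounded. Otherwise Fourier inversion would extend $f\gamma_1$, and hence $f$, holomorphically to $\mathbb T_{R+\varepsilon}$. So along some sequence $\sigma\to0$ there are frequencies satisfying

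$$\omega\in O,\qquad2(R+2\varepsilon)\le\sigma^2\omega\le2(R+3\varepsilon). \tag{13}$$

Let $\bar x_2$ be $x_2$ clipped to $[-\omega,\omega]$. In every confounded alternative, $x_1$ has an $N(0,\sigma^2)$ component independent of everything else, so

$$|\mathbb E\,\bar x_2e^{\mathrm i\omega x_1}|\le\omega e^{-\sigma^2\omega^2/2}\le\omega e^{-(R+2\varepsilon)\omega}.$$

Under $P_f$, the variable $x_2$ is sub-Gaussian because $f$ is Lipschitz. The same modulus is therefore at least $e^{-(R+\varepsilon)\omega}-Ce^{-c\omega^2}$, with $c,C>0$ depending on $f$.

By Chebyshev's inequality, thresholding the modulus of the sample mean separates the hypotheses with $O(\omega^2e^{2(R+\varepsilon)\omega})$ samples. Whenever (13) can be met, this gives

$$\sigma^2\log N_\sigma(f)\le4(R+\varepsilon)(R+3\varepsilon)+o(1).$$

Letting $\varepsilon\to0$ proves the first claim.

**Networks.** A one-hidden-layer tanh network is meromorphic. Its poles are simple, and finitely many lie in any horizontal strip. It is bounded outside discs of any fixed small radius about the poles of its summands. If all these poles cancelled, the maximum principle and Liouville's theorem would make it constant. So a non-constant network has a pole nearest to the real axis, and the hypotheses hold with the stated $R$.

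Shifting the contour past the poles on $\operatorname{Im}z=R$ gives, as $\omega\to\infty$,

$$m(\omega)=e^{-R\omega}\Big(\sum_kc_ke^{\mathrm i\alpha_k\omega}+o(1)\Big),$$

where the sum is finite and non-empty, the $\alpha_k$ are distinct reals, and $c_k\ne0$. The mean squared modulus of this sum over an interval tends to $\sum_k|c_k|^2$ as the length grows, uniformly in the position of the interval. The interval in (13) has length $2\varepsilon/\sigma^2$, so it meets $O$ for every small $\sigma$. Hence the limit exists. ∎

Finally, for $f(x)=\max(x,0)$, integration by parts gives $m(\omega)\sim-\gamma_1(0)/\omega^2$. The same test with $\omega=\sigma^{-2}$ then uses $O(\sigma^{-12})$ samples, which justifies the comparison in Section 5.2.
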